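# What a Label Graph Is Worth under Label Shift: Minimax Risk and a Phase Transition at $F_1=1/2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Label shift estimation recovers a target prior over $K$ classes from the predictions of a frozen classifier on $m$ labelled source points and $n$ unlabelled target points. Graph smoothing has been proposed for large $K$, but its published theory keeps $K$ fixed. We determine what a label graph saves, for every weighted graph and all $K,m,n$, with no logarithmic factors. If every class has $F_1$ score above $1/2$ by a fixed margin, the minimax risk is that of $\min(m,n)$ *labelled* target points. If the confusion matrix is only stably invertible with bounded row sums, this number is multiplied by $\min(1,m/K)$. The threshold $1/2$ cannot be lowered. If the row sums are unrestricted, no graph helps. A prior with $d$ degrees of freedom thus needs of order $d$, $\sqrt{dK}$, or at least $K$ samples. A polynomial-time iteration attains the first two rates, while penalised confusion-matrix likelihoods cannot attain the first.

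## 1 Introduction

Class frequencies often change between training and deployment while the appearance of each class stays the same. Correcting for this label shift requires the new frequencies, and usually only unlabelled target data are available.

The Black-Box Shift Estimator (BBSE) [1] obtains them by inverting the confusion matrix of a fixed classifier. With many classes, that matrix is poorly estimated. Kimura [2] therefore proposed GS-B³SE, a Bayesian model that smooths the target log-prior and the confusion-matrix columns over a similarity graph on the labels. Its guarantees are asymptotic for fixed $K$, where the unsmoothed estimator already has the parametric rate. This leaves two questions open.

**(i) How much data can the graph save?** A smooth prior may have only $d\ll K$ degrees of freedom, but it is observed through about $K^2$ unknown parameters. When $m\ll K$, most classes never appear in the validation set.

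**(ii) Which estimators realise the saving?** The obvious candidate adds a Laplacian penalty to the likelihood.

We answer both questions. The graph determines a risk curve, and the classifier determines the effective sample size at which that curve is read.

**Contributions.**

i) We give a polynomial-time estimator that can be consistent with $m,n=o(K)$ and assumes no smoothness of the confusion matrix (Section 4).

ii) We prove matching bounds on every graph for accurate classifiers and for balanced, stably invertible ones. We locate the transition between them at $F_1=1/2$, and show that stable invertibility alone makes every graph useless in the worst case (Section 5).

iii) We show that penalised confusion-matrix estimators lose a factor $K/m$ in effective sample size, and that the GS-B³SE likelihood can be uninformative even for a perfect classifier. Section 6 explains the first loss geometrically.

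## 2 Related Literature

**Estimation under label shift.** Finite-sample bounds are known for BBSE and for its regularised and likelihood versions [1, 3, 4]. Maity et al. [5] give minimax classification rates with smooth class-conditional densities. Li et al. [6] construct finite-sample confidence regions for the importance weights. These works do not use a label graph.

**Bayesian confusion-matrix models.** Ziegler and Czyż [7] and Kimura [2] study consistency for fixed $K$. Volpi et al. [8] observe that flat column priors shrink recalls towards $1/K$ when validation data are scarce. Corollary 1 and Proposition 2 quantify related failures.

**Estimation on graphs.** Kirichenko and van Zanten [9] obtain minimax rates from direct observations. They assume polynomial eigenvalue growth and, for binary data, bounded eigenvectors. Our Lemma 2 follows the semidefinite duality of Juditsky and Nemirovski [10] for intersections of ellipsoids. Their general lower bound loses a logarithm. We avoid this because truncation does not increase Laplacian energy.

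**Unknown operators and many instruments.** Projection methods for inverse problems with noisy operators are classical [11], as is the iteration for strongly monotone equations [12]. Our split-sample normal equations use the idea of jackknife instrumental variables [13], extended to nonparametric models in [14] and to unpaired samples in [15]. A $\sqrt K$ barrier is known for a scalar parameter with $K$ instruments [16]. Related losses appear in the upper bounds of [14]. The results of [15] take a fixed parameter dimension and sample sizes proportional to $K$.

**Positioning of this work.** We know of no earlier matching bounds for structured label shift with an unknown confusion matrix and $m\ll K$. The threshold at $1/2$ and the failure of all graphs under stable invertibility also appear to be new.

## 3 Preliminaries

**Problem setting.** The source prior is uniform on $[K]$, with $K\ge2$, as in the experiments of [2]. The confusion matrix has entries $C_{ji}=\Pr(\hat h(X)=j\mid Y=i)$. We observe two independent i.i.d. samples:

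- $m\ge1$ source pairs $(Y_a,Z_a)$, with $Y_a$ uniform and $Z_a$ drawn from column $Y_a$ of $C$;
- $n\ge1$ target predictions $Z'_b\sim Cq$, where $q$ is the target prior.

Write $\langle f,g\rangle=K^{-1}\sum_i f_ig_i$, with norm $\|\cdot\|$, and $\bar f=\langle f,\mathbf 1\rangle$. Unnormalised $\ell_p$ norms are written $|\cdot|_p$. Let $\mathcal H=\{f:\bar f=0\}$.

The label graph has arbitrary symmetric weights $W_{ij}\ge0$, Laplacian $L$ with eigenvalues $\lambda_1\le\dots\le\lambda_K$, and energy
$$\mathcal E(f)=\langle f,Lf\rangle=K^{-1}\sum_{i<j}W_{ij}(f_i-f_j)^2 .$$
We estimate the importance weights $w=Kq$. Fix $B\ge3$, and for $S\ge0$ put
$$\mathcal V=\{w:\bar w=1,\ 1/B\le w_i\le B\},\qquad \Theta=\{w\in\mathcal V:\mathcal E(\log w)\le S\}.$$
Here $K\mathcal E(\log w)$ is the penalty $\theta^\top L\theta$ of [2]. For a class $\mathcal C$ of confusion matrices, the minimax risk is
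$$\mathcal R(\mathcal C)=\inf_{\hat w}\ \sup_{w\in\Theta,\ C\in\mathcal C}\mathbb E\|\hat w-w\|^2 .$$
Ignoring the data and returning $\mathbf 1$ has worst-case risk $D=\max_{w\in\Theta}\|w-\mathbf 1\|^2$.

**Three kinds of black box.** Let $\rho_j=\sum_iC_{ji}$. The $F_1$ score of class $j$ is $F_1(j)=2C_{jj}/(1+\rho_j)$. The stability of the map $q\mapsto Cq$ on the simplex is
$$\sigma(C)=\min_{f\in\mathcal H\setminus\{0\}}\|Cf\|/\|f\|.$$
Define
$$\begin{aligned}
\mathcal C_{\rm inv}(\sigma)&=\{C:\sigma(C)\ge\sigma\},\\
\mathcal C_{\rm bal}(\sigma)&=\{C:\sigma(C)\ge\sigma,\ \max_j\rho_j\le B\},\\
\mathcal C_{\rm acc}(\gamma)&=\{C:\min_jF_1(j)\ge\tfrac12+\gamma\}.
\end{aligned}$$
The two effective sample sizes are
$$N_1=\min(m,n),\qquad N_2=\min(m,n)\cdot\min(1,m/K).$$
Constants in $\lesssim$ and $\asymp$ depend only on $B,\sigma,\gamma$ and, in Theorem 2, on $\varepsilon$. They never depend on the graph, $S$, $K$, $m$ or $n$.

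## 4 Methodology

**The subspace.** For $\tau\ge0$ and a potential $V\in[0,\infty)^K$, let $\mu_1,\dots,\mu_{K-1}$ be the eigenvalues of the quadratic form $\tau\mathcal E(f)+\langle V,f^2\rangle$ on $\mathcal H$. Let $E(\tau,V)$ be the span of the eigenvectors with $\mu_k<1$. Define
$$\Psi(N)=\inf_{\tau,V}\Big\{\tau S+\bar V+\frac{\dim E(\tau,V)}{N}\Big\}.\tag{1}$$
The choice $V=\mathbf 1$, $\tau=0$ gives $\Psi\le1$. The choice $V=0$ gives
$$\Psi(N)\le d/N+S/\lambda_{d+2}\qquad\text{whenever }\lambda_{d+2}>0.\tag{2}$$

**The residual.** From $m'$ source pairs and $n'$ target predictions, form
$$R(v)_j=\frac K{m'}\sum_a v_{Y_a}1\{Z_a=j\}-\frac K{n'}\sum_b1\{Z'_b=j\}.$$
From $m'$ further source pairs, form $\hat C_{ji}=(K/m')\,\#\{a:Y_a=i,\ Z_a=j\}$. The update direction $G$ depends on the class of classifiers:

| Class | $G(v)$ | $A$ | $\kappa$ | $N$ |
|---|---|---|---|---|
| $\mathcal C_{\rm acc}(\gamma)$ | $R(v)$ | $C$ | $\gamma$ | $N_1$ |
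| $\mathcal C_{\rm bal}(\sigma)$ | $\hat C^\top R(v)$ | $C^\top C$ | $\sigma^2$ | $N_2$ |

In both cases $\mathbb E G(v)=A(v-w)$.

**The iteration.** Fix a subspace $E\subset\mathcal H$ with orthogonal projection $P_E$. Put $\alpha=1-\kappa^2/B^2$ and $T=\lceil\log N/\log(1/\alpha)\rceil$. Starting from $v_0=\mathbf 1$, compute
$$v_t=\operatorname{Proj}_{\mathcal V}\Big(\mathbf 1+P_E\big[v_{t-1}-\kappa B^{-2}G(v_{t-1})\big]\Big),\qquad \hat w_E=v_T.\tag{3}$$
Round $t$ uses fresh batches of sizes $m'=\lfloor x_tm\rfloor$ and $n'=\lfloor x_tn\rfloor$, where
$$x_t=\tfrac12(1-\alpha^{1/4})\,\alpha^{(T-t)/4}.$$
Since $\sum_t2x_t\le1$, the data suffice. Since $x_t\gtrsim N^{-1/4}$, all batches are nonempty once $N$ exceeds a constant. Below that constant, return $\mathbf 1$.

**Relationship to existing work.** For an accurate classifier, (3) never forms or inverts a confusion matrix. It uses the surplus of *predictions* of class $j$ to correct the *prior* of class $j$. BBSE does not use this correspondence between rows and columns.

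## 5 Theory

All proofs are in Appendix A. The first lemma explains the role of $1/2$.

**Lemma 1.** If $C\in\mathcal C_{\rm acc}(\gamma)$, then $\max_j\rho_j\le3$ and $\langle f,Cf\rangle\ge\gamma\|f\|^2$ for all $f$. In particular, $\mathcal C_{\rm acc}(\gamma)\subset\mathcal C_{\rm bal}(\gamma)\subset\mathcal C_{\rm inv}(\gamma)$.

Call a symmetric matrix $\Sigma$ *admissible for $N$* if
$$\Sigma\mathbf 1=0,\qquad 0\preceq\Sigma\preceq I/N,\qquad \operatorname{tr}(L\Sigma)\le S,\qquad K\Sigma_{ii}\le1\ \text{ for all }i.$$

**Lemma 2.** We have
$$\max_{\Sigma\text{ admissible}}\operatorname{tr}\Sigma=\inf_{\tau,V}\Big\{\tau S+\bar V+\frac1N\sum_k(1-\mu_k)_+\Big\}\in\big[\tfrac12\Psi(N),\Psi(N)\big].$$

Doubling a near-optimal pair $(\tau,V)$ of this semidefinite program attains (1) up to a constant. The whole estimator therefore runs in polynomial time.

**Proposition 1.** In either row of the table, for every $w\in\mathcal V$ and every subspace $E\subset\mathcal H$,
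$$\mathbb E\|\hat w_E-w\|^2\lesssim\operatorname{dist}^2(w-\mathbf 1,E)+\frac{\dim E}{N}.$$

Our main result shows that this bound is optimal on every graph.

**Theorem 1 (Three regimes).** For every weighted graph and all $S,K,m,n$:

1. for $0<\gamma<1/2$, $\quad\mathcal R(\mathcal C_{\rm acc}(\gamma))\asymp\Psi(N_1)$;
2. for $0<\sigma<1$, $\quad\mathcal R(\mathcal C_{\rm bal}(\sigma))\asymp\Psi(N_2)$;
3. for $0<\sigma\le10^{-5}$, $\quad\mathcal R(\mathcal C_{\rm inv}(\sigma))\gtrsim\min\{D,K/N_1\}$.

If $C$ is revealed to the estimator, the three risks are of exact order $\Psi(n)$, $\Psi(n)$ and $\min\{D,K/n\}$.

The lower bound $\Psi(n)$ already holds at $C=I$, so $\Psi(N)$ is the minimax risk from $N$ labelled target points. In part 1, the unknown confusion matrix only replaces $n$ by $\min(m,n)$. In part 3 with $C$ known, it is optimal to take the better of two estimators that do no smoothing: plain inversion and the constant $\mathbf 1$.

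The next result shows that the hypothesis of part 1 is sharp.

**Theorem 2 (The threshold is $1/2$).** Let the graph be the unit-weight cycle, with $K\ge16$ divisible by $4$. Let $S=K^{-2}$ and $m,n\le K$. For every $\varepsilon\in(0,1/2)$ there is $\sigma>0$, depending only on $\varepsilon$, such that
$$\begin{aligned}
\mathcal R\big(\{C:\min_jF_1(j)\ge\tfrac12+\varepsilon\}\big)&\asymp N_1^{-2/3},\\
\mathcal R\big(\{C\in\mathcal C_{\rm bal}(\sigma):\min_jF_1(j)\ge\tfrac12-\varepsilon\}\big)&\asymp\min\{1,N_2^{-2/3}\}.
\end{aligned}$$

Call an estimator *name-blind* if its output distribution is unchanged when one permutation is applied to all predicted labels in both samples. Examples include:

- BBSE, RLLS [3] and the confusion-matrix likelihood [4], with any penalty on $q$;
- the minimiser of the Laplacian-penalised KL objective of [2, Section 6], with the empirical confusion matrix;
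- posteriors with symmetric Dirichlet column priors and any prior on $q$.

This assumes that ties and empty columns are handled without reference to the names of the predictions.

**Corollary 1.** For every $\gamma\in(0,1/2)$ and every graph, each name-blind estimator has worst-case risk $\gtrsim\Psi(N_2)$ over $\Theta\times\mathcal C_{\rm acc}(\gamma)$.

The full GS-B³SE hierarchy is not name-blind, because its column prior depends on the graph. It has a different weakness. Given the hyperparameter $\tau_C$, its columns are i.i.d. softmax images of $\mathcal N(0,(\tau_CL)^\dagger)$, independent of $q$. They therefore have no preference for the diagonal.

**Proposition 2.** Let the weighted graph be connected and vertex-transitive. Let the data come from $C=I$ and any $w\in\mathcal V$. Condition both the GS-B³SE prior and its posterior on $Kq\in\mathcal V$. The expected total variation distance between the two resulting laws of $q$ is $O((m+n)^2/K)$.

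On the cycle with $1\ll m=n\ll\sqrt K$, the posterior thus learns nothing within $\mathcal V$, while (3) has risk $O(n^{-2/3})$.

Finally, the right graph and the right $S$ need not be known.

**Proposition 3 (Graph misspecification).** Let $E_1,\dots,E_M$ be subspaces of $\mathcal H$. In either row of the table, there is a polynomial-time estimator such that for all $w\in\mathcal V$,
$$\mathbb E\|\hat w-w\|^2\lesssim\min_{r\le M}\Big\{\operatorname{dist}^2(w-\mathbf 1,E_r)+\frac{\dim E_r}N\Big\}+\frac{\log^2(2+MN)}N .$$

The candidates may come from different graphs and different values of $S$. Including $\mathcal H$ protects against all of them being wrong.

## 6 Interpretation via Information Geometry

Our loss is the squared Fisher–Rao norm of $\hat q-q$ at the source prior. It dominates $|\hat q-q|_1^2$. On $\mathcal V$ it is equivalent to the KL divergence and to the squared Fisher–Rao distance.

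A classifier maps the simplex of priors to the simplex of predictions. Minimising a KL divergence on the second simplex uses only structure that is invariant under permutations of its vertices. The same is true of the gradient field $C^\top C(v-w)$. Corollary 1 shows that this invariance costs a factor $K/m$ in effective sample size when $m<K$.

The field $C(v-w)$ instead identifies the two simplices, and it is generally not a gradient. By Lemma 1, its negative still makes a uniformly acute angle with the mixture geodesic from $v$ to $w$, in the metric at the source prior. That is all (3) needs. Below $F_1=1/2$, confusions can cancel the diagonal on smooth directions, which is the mechanism behind Theorem 2.

## 7 Examples

**Groups of classes.** Let the graph have $d\ge2$ components of equal size, and let $S=0$. Then $\Psi(N)\asymp\min(1,d/N)$. The upper bound follows from (2) and $\Psi\le1$. For the lower bound, take $\Sigma$ to be $\min(1/N,1/d)$ times the projection onto $\mathcal H\cap\ker L$. With $m=n$, the sample size needed for a small constant risk is:

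| Assumption on the classifier | Sample size |
|---|---|
| every $F_1$ score at least $1/2+\gamma$ | $\asymp d$ |
| stably invertible, bounded row sums | $\asymp\sqrt{dK}$ |
| stably invertible | $\gtrsim K$ |

**Weakly attached classes.** Attach $r\le K/2$ labels by very weak edges to a unit-weight clique on the others, and fix $S>0$. As the weak weights vanish, (2) gives no better than $r/N$. However, taking $\tau=2/K$, and $V=2$ on the $r$ labels and $0$ elsewhere, makes $E(\tau,V)=\{0\}$. Hence $\Psi\le2(S+r)/K$. The potential in (1) cannot be dropped, and the risk can be small while $\lambda_2\to0$.

## 8 Conclusion

The value of a label graph depends on the classifier. For an accurate classifier, it gives the same saving as it would with labelled target data. For a balanced, stably invertible one, it gives the geometric mean $\sqrt{dK}$. Under stable invertibility alone, it gives no saving in the worst case.

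**Limitations and future work.** i) We assume a uniform source prior and bounded weights, and we do not optimise the dependence on $B,\gamma,\sigma$. ii) For unknown $C$, part 3 of Theorem 1 is only a lower bound. It uses stability on the simplex, which is weaker than a bound on the smallest singular value of $C$. iii) We do not construct optimal class-wise confidence intervals for $m\ll K$.

## Appendix A. Proofs

We use $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. It is subadditive over products, and $\mathrm{TV}\le H$. For Poisson laws, $H(\mathrm{Poi}(a),\mathrm{Poi}(b))\le|\sqrt a-\sqrt b|$.

### Proof of Lemma 1

The bound $F_1(j)\ge1/2$ gives $1+\rho_j\le4C_{jj}\le4$. Using $f_if_j\ge-(f_i^2+f_j^2)/2$ off the diagonal,
$$f^\top Cf\ge\sum_jf_j^2\Big(2C_{jj}-\frac{1+\rho_j}2\Big)=\sum_jf_j^2(1+\rho_j)\big(F_1(j)-\tfrac12\big)\ge\gamma|f|_2^2.\qquad\square$$

### Proof of Lemma 2

Dualise the last two constraints in the definition of admissibility, with multipliers $\tau$ and $V_i/K$. The Lagrangian is
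$$\tau S+\bar V+\operatorname{tr}\big((I-\tau L-\operatorname{diag}V)\Sigma\big).$$
It is affine in each argument, and $\{\Sigma:\Sigma\mathbf 1=0,\ 0\preceq\Sigma\preceq I/N\}$ is compact and convex. The minimax theorem therefore applies. The maximum of the trace term over this set is $N^{-1}\sum_k(1-\mu_k)_+$, which proves the equality. The comparison with $\Psi$ follows from
$$\tfrac12\dim E(2\tau,2V)\le\sum_k(1-\mu_k)_+\le\dim E(\tau,V).\qquad\square$$

### Proof of Proposition 1

Cauchy–Schwarz gives $(Cf)_j^2\le\rho_j\sum_iC_{ji}f_i^2$, so $\|C\|_{\rm op}^2\le B$. In both cases, $\|A\|_{\rm op}\le B$ and $\langle f,Af\rangle\ge\kappa\|f\|^2$ on $\mathcal H$. Hence
$$\|(I-\kappa B^{-2}A)f\|^2\le\alpha\|f\|^2\qquad(f\in\mathcal H).\tag{4}$$

Let $N'$ be the effective sample size computed from the batch sizes $m',n'$. We claim that for fixed $v\in\mathcal V$ and $\varphi\in\mathbb R^K$,
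$$\operatorname{Var}\langle\varphi,G(v)\rangle\lesssim\|\varphi\|^2/N'.\tag{5}$$

Source predictions have probabilities at most $B/K$, and target predictions at most $B^2/K$. Thus
$$\langle\varphi,R(v)\rangle=\frac1{m'}\sum_av_{Y_a}\varphi_{Z_a}-\frac1{n'}\sum_b\varphi_{Z'_b}$$
has variance at most $2B^3\|\varphi\|^2/\min(m',n')$. This proves (5) in the first case.

In the second case, conditioning on $\hat C$ gives
$$\operatorname{Var}\langle\hat C\varphi,R(v)\rangle\le\frac{2B^3\,\mathbb E\|\hat C\varphi\|^2}{\min(m',n')}+\operatorname{Var}\langle\hat C\varphi,C(v-w)\rangle .$$
The vector $\hat C\varphi$ averages $m'$ independent vectors with mean $C\varphi$ and squared norm $K\varphi_{Y_a}^2$. So $\mathbb E\|\hat C\varphi\|^2\le(B+K/m')\|\varphi\|^2$. Since $|C(v-w)|_\infty\le B^2$, the last variance is at most $B^4\|\varphi\|^2/m'$. This proves (5).

Let $d=\dim E$ and $\beta=\operatorname{dist}(w-\mathbf 1,E)$. If $d=0$, the output is $\mathbf 1$ and the error is $\beta^2$. If $d\ge1$ and $N$ is bounded, the error is at most $B^2\lesssim d/N$. Otherwise, the error in round $t$ before projection onto $\mathcal V$ is the orthogonal sum
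$$P_E\big[v_{t-1}-w-\kappa B^{-2}G(v_{t-1})\big]-(I-P_E)(w-\mathbf 1).$$
Projection onto $\mathcal V$ does not increase the distance to $w$. Round $t$ has $N'\ge x_t^2N/4$. Apply (4), and sum (5) over an orthonormal basis of $E$:
$$\mathbb E\|v_t-w\|^2\le\alpha\,\mathbb E\|v_{t-1}-w\|^2+\beta^2+O\Big(\frac d{x_t^2N}\Big).$$
The result follows from $\alpha^T\le1/N$ and $\sum_t\alpha^{T-t}x_t^{-2}\lesssim\sum_t\alpha^{(T-t)/2}\lesssim1$. $\square$

### Three lemmas for the lower bounds

For $\eta\in(0,1]$, let $\mathcal W_\eta=\{w:\bar w=1,\ |w-\mathbf 1|_\infty\le\eta/2\}$. Suppose each $w\in\mathcal W_\eta$ is assigned a random confusion matrix, and let $\mathbb P_w$ be the resulting marginal law of the data. Call the family *$N$-hard* if
$$\|w-w'\|^2\le c/N\quad\Longrightarrow\quad\mathrm{TV}(\mathbb P_w,\mathbb P_{w'})\le\tfrac12,$$
where $c>0$ depends only on $\eta$.

**Lemma 3.** If $\mathcal C$ contains an $N$-hard family and $\Sigma$ is admissible for $N$, then $\mathcal R(\mathcal C)\ge c_\eta\operatorname{tr}\Sigma$.

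Suppose also that every $f$ in the range of $\Sigma$ satisfies $f\circ\iota=-f$ for some given graph automorphisms $\iota$. Then the family need only be defined for those $w$ such that $w-\mathbf 1$ has the same symmetries.

*Proof.* Let $(s_k,\varphi_k)$ be the nonzero eigenpairs of $\Sigma$, with $\varphi_k$ orthonormal for $\langle\cdot,\cdot\rangle$. For independent uniform signs $\xi_k$, put $g_\xi=\sum_k\sqrt{s_k}\,\xi_k\varphi_k$. Then
$$\|g_\xi\|^2=\operatorname{tr}\Sigma,\qquad\mathbb E\,\mathcal E(g_\xi)\le S,\qquad\mathbb Eg_\xi(i)^2=K\Sigma_{ii}\le1.$$
As $g_\xi(i)$ is a Rademacher sum, also $\mathbb Eg_\xi(i)^4\le3\,\mathbb Eg_\xi(i)^2$.

Let $f_\xi$ be the projection of $g_\xi$ onto the convex set
$$\mathcal F=\{f\in\mathcal H:|f|_\infty\le8,\ \mathcal E(f)\le16S\}.$$
If $\mathcal E(g_\xi)\le16S$, then clipping $g_\xi$ to $[-4,4]$ and centring gives a point of $\mathcal F$. Otherwise, an event of probability at most $1/16$, compare with $0\in\mathcal F$. Since $(|x|-4)_+\le x^2/16$,
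$$\mathbb E\|f_\xi-g_\xi\|^2\le\Big(\frac3{256}+\frac1{16}\Big)\operatorname{tr}\Sigma\le\frac19\operatorname{tr}\Sigma.\tag{6}$$

Put $t=\min(\eta/16,\sqrt c/2)$ and $w_\xi=\mathbf 1+tf_\xi$. Then $w_\xi\in\mathcal W_\eta$. Also $\mathcal E(\log w_\xi)\le4t^2\cdot16S\le S$, so $w_\xi\in\Theta$.

Projection is 1-Lipschitz, so flipping one sign changes $w_\xi$ by at most $4t^2/N\le c/N$ in squared norm. The laws of the data given $\xi_k=1$ and given $\xi_k=-1$ are therefore within total variation $1/2$. As in Assouad's lemma, every estimator of $\sqrt{s_k}\xi_k$ then has Bayes risk at least $s_k/2$.

For any $\hat w$, the vector $\hat f=(\hat w-\mathbf 1)/t$ thus satisfies $\mathbb E\|\hat f-g_\xi\|^2\ge\frac12\operatorname{tr}\Sigma$. By (6) and the triangle inequality,
$$\mathbb E\|\hat w-w_\xi\|^2\ge t^2\Big(\frac1{\sqrt2}-\frac13\Big)^2\operatorname{tr}\Sigma.$$

For the last assertion, the isometry $f\mapsto-f\circ\iota$ preserves $\mathcal F$ and fixes $g_\xi$. It therefore fixes $f_\xi$. $\square$

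The next lemma shows that, after the outputs are randomly renamed, essentially only collisions carry information.

**Lemma 4.** Let $u\in[1/2,3/2]^K$ have mean one, and let $\pi$ be a uniform random permutation of $[K]$. Let $\mathbb Q_u$ be the joint law of

- $m$ pairs $(Y_a,\pi(Y_a))$, with $Y_a$ i.i.d. uniform, and
- $k$ points $\pi(X_b)$, with $X_b$ i.i.d. from $u/K$.

There are absolute constants $c_0,c_1>0$ such that, for $1\le k\le m\le c_0K$ and any two such $u,u'$,
$$\mathrm{TV}(\mathbb Q_u,\mathbb Q_{u'})\le\tfrac14+c_1\sqrt{mk/K}\,\|u-u'\|.$$

*Proof.* Put $\Delta=u-u'$ and $\nu=8k/K$, and take $c_0$ small enough that $\nu\le1/2$. Replace $k$ by a $\mathrm{Poi}(8k)$ variable, which falls below $k$ with probability at most $e^{-4}$. The label counts $M_i\sim\mathrm{Poi}(\nu u_i)$ of the $X_b$ are then independent.

Let $I_0=\{Y_1,\dots,Y_m\}$. Define a record $O$ consisting of:

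- the labels $Y_1,\dots,Y_m$;
- the counts $M_i$ for $i\in I_0$;
- the values $M_i1\{M_i\ge2\}$ for $i\notin I_0$.

The record determines $U=\{i\notin I_0:M_i\le1\}$. Let $M_U=\sum_{i\in U}M_i$.

The data can be simulated from $(O,M_U)$ without knowing $u$. Give the labels outside $U$ distinct random outputs, choose $M_U$ further distinct outputs at random, and list the unlabelled points in random order. At a cost of $2e^{-4}$, it therefore suffices to compare the laws of $(O,M_U)$.

*The record.* Given the $Y_a$, its coordinates are independent. A coordinate $i\in I_0$ has squared Hellinger distance at most $\nu\Delta_i^2/2$.

For $M\sim\mathrm{Poi}(\lambda)$ with $\lambda\le1$, the Fisher information of $M1\{M\ge2\}$ about $\lambda$ is
$$\frac{\lambda^2e^{-\lambda}}{1+\lambda}+\mathbb E\big[(M/\lambda-1)^2;\,M\ge2\big]\le1+\frac{2\,\mathbb E[M(M-1)]}{\lambda^2}=3.$$
Hellinger distance is at most half the integral of the square root of the Fisher information. So a coordinate $i\notin I_0$ contributes at most $\nu^2\Delta_i^2$. Since $\Pr(i\in I_0)\le m/K$, the two laws of $O$ satisfy
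$$H^2\le\Big(\frac{m\nu}{2K}+\nu^2\Big)K\|\Delta\|^2\le68\,\frac{mk}K\|\Delta\|^2.$$

*The singleton count.* Given $O$, the variable $M_U$ is a sum of independent Bernoulli variables with means $p_i=\nu u_i/(1+\nu u_i)$, $i\in U$. By [17, Theorem 1], such a sum is within total variation $\sum p_i^2/\sum p_i\le2\nu$ of the Poisson law with mean $\Lambda=\sum_{i\in U}p_i$. Define $\Lambda'$ in the same way from $u'$. Since $\sum_i\Delta_i=0$,
$$|\Lambda-\Lambda'|=\Big|\sum_{i\in U}\frac{\nu\Delta_i}{(1+\nu u_i)(1+\nu u_i')}\Big|\le\nu\sum_{i\notin U}|\Delta_i|+3\nu^2|\Delta|_1 .$$
Under $u$, we have $\Pr(i\notin U)\le m/K+2\nu^2\lesssim m/K$. Consequently
$$\mathbb E|\Lambda-\Lambda'|\lesssim\frac{mk}K\|\Delta\|,\qquad\Pr(|U|<K/2)\lesssim\frac mK.$$
When $|U|\ge K/2$, we have $\Lambda\ge K\nu/6\ge k$, so $|\sqrt\Lambda-\sqrt{\Lambda'}|\le|\Lambda-\Lambda'|/\sqrt k$. The expected total variation between the conditional laws of $M_U$ is therefore
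$$O\Big(\frac mK+\frac{m\sqrt k}K\|\Delta\|\Big).$$
Add the bounds, use $m\sqrt k/K\le\sqrt{mk/K}$, and take $c_0$ small. $\square$

For $w\in\mathcal W_\eta$, define
$$u_w=\mathbf 1-\frac{w-\mathbf 1}\eta\in[\tfrac12,\tfrac32]^K,\qquad C_w=\frac{I+\eta\,u_w\mathbf 1^\top/K}{1+\eta}.$$
This matrix is column-stochastic and satisfies $C_ww=\mathbf 1$. It has $\sigma(C_w)=1/(1+\eta)$, diagonal entries at least $1/(1+\eta)$, and row sums at most $1+\eta/2$.

**Lemma 5.** There is an $N_1$-hard family with matrices $I$ or $C_w$. There is an $N_2$-hard family with matrices $\Pi$ or $\Pi C_w$, where $\Pi$ is a permutation matrix.

*Proof.* For $N_1$ with $n\le m$, use $I$. Only the target sample depends on $w$, and $\mathrm{TV}\le\sqrt{n/2}\,\|w-w'\|$.

For $N_1$ with $m<n$, use $C_w$. Target predictions are uniform. A source pair is $(Y,Y)$ with probability $1/(1+\eta)$. Otherwise it is $(Y,X)$, with $X\sim u_w/K$ independent of $Y$. Hence $\mathrm{TV}\le\eta^{-1}\sqrt{m/2}\,\|w-w'\|$.

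If $m>c_0K$, then $N_2\ge c_0N_1$, and these families are also $N_2$-hard. So assume $m\le c_0K$, and let $\Pi$ be uniformly random.

If $n\le m$, use $\Pi$ and apply Lemma 4 with $k=n$ and $u=w$. Here $mk/K=N_2$.

If $m<n$, use $\Pi C_w$. The target sample is uniform and independent of $\Pi$ and $w$. By the description of source pairs above, the source sample can be simulated from $\mathbb Q_{u_w}$ with $k=m$. Apply Lemma 4 with $m^2/K=N_2$. $\square$

### Proof of Theorem 1

**Parts 1 and 2.** For $w\in\Theta$, we have $\mathcal E(w)\le B^2S$ and $|w-\mathbf 1|_\infty\le B$. Thus
$$\operatorname{dist}^2\big(w-\mathbf 1,E(\tau,V)\big)\le\tau\mathcal E(w)+\langle V,(w-\mathbf 1)^2\rangle\le B^2(\tau S+\bar V).$$
Proposition 1 gives the upper bounds.

For $\eta$ small in terms of $\gamma$ or $\sigma$, the two families of Lemma 5 lie in $\mathcal C_{\rm acc}(\gamma)$ and $\mathcal C_{\rm bal}(\sigma)$ respectively. Lemmas 2 and 3 give the lower bounds.

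If $C$ is known, the estimator can simulate $\max(n,K)$ source pairs, which gives the upper bound $\Psi(n)$. The family $C=I$ gives the matching lower bound.

**Part 3.** Assume $D>0$. We find a smooth direction and a stable matrix that compresses it onto a bounded number of outputs. We then bury those outputs in background noise.

*Step 1: a direction of nearly constant height.* We use dyadic truncation, as in [18].

Take $w\in\Theta$ attaining $D$ and subtract a median. Its positive or negative part, denoted $z$, satisfies
$$\|z\|^2\ge D/2,\qquad 0\le z\le B,\qquad\mathcal E(z)\le B^2S,$$
and is supported on at most $K/2$ labels.

For $k\in\mathbb Z$, let $a_k$ be the fraction of labels with $z>2^k$, and put $h_k=\min\{(2^{1-k}z-1)_+,1\}$. Then $z=\sum_k2^{k-1}h_k$, and along each edge all the increments have the same sign. Hence
$$\sum_k4^k\mathcal E(h_k)\le4B^2S.$$
Also $\Omega:=\sum_k4^ka_k\ge\|z\|^2/3\ge D/6$.

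Indices with $a_k<a_{k-1}/16$ contribute at most $\Omega/4$ to $\Omega$. So do those with $a_k<\Omega/(6B^2)$, because $a_k=0$ when $2^k\ge B$. Some remaining index therefore has, writing $a=a_k$ and $h=h_k$,
$$a\ge\frac\Omega{6B^2},\qquad\bar h\le\min(16a,\tfrac12),\qquad\mathcal E(h)\le\frac{8B^2Sa}\Omega.$$

Let $f=(h-\bar h\mathbf 1)/(1-\bar h)\in\mathcal H$ and $s=aK\le K/2$. Then $f=1$ on a set $U$ of size $s$. Moreover $|f|_\infty\le1$ and $|f|_2^2\le|f|_1\le64s$.

If $t^2a\le\Omega/(128B^2)$, then $|t|\le1/2$ and $\mathcal E(\log(\mathbf 1+tf))\le16t^2\mathcal E(h)\le S$. Thus
$$\mathbf 1+tf\in\Theta\qquad\text{whenever }t^2a\le D/(768B^2).\tag{7}$$

*Step 2: compression.* We construct a column-stochastic $C'$ with
$$\sigma(C')\ge2\cdot10^{-5},\qquad|C'f|_1\le128\sqrt s.\tag{8}$$
If $s<4$, take $C'=I$. Otherwise choose $J\ge1$ with $s/4<2^J\le s/2$. Choose disjoint sets $U_0\subset U$ and $U_1,\dots,U_J$ with $|U_\ell|=2^{J+1-\ell}$. Their total size is less than $2s\le K$. Let $e_\ell$ equal $\pm|U_\ell|^{-1/2}$ on the two halves of $U_\ell$, and zero elsewhere.

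We first map $f$ to $y=|U_0|^{1/2}e_0$. Let $g$ be the uniform probability vector on the positive half of $U_0$, so that $g^\top f=g^\top y=1$. Put $M=I+(y-f)g^\top$. Then $Mf=y$ and $\mathbf 1^\top M=\mathbf 1^\top$. Its inverse is $I-(y-f)g^\top$, whose norm is at most $1+9\sqrt s\cdot2/\sqrt s=19$.

Let $b_j=2^{-J}|y_j-f_j|$, so that $|b|_1\le260$. The matrix
$$C_1=\frac{M+b\mathbf 1^\top}{1+|b|_1}$$
is column-stochastic and acts on $\mathcal H$ as $M/(1+|b|_1)$.

We next map $e_0$ to $e_J$. The cyclic shift
$$O=I-\sum_{\ell=0}^Je_\ell e_\ell^\top+\sum_{\ell=1}^Je_{\ell-1}e_\ell^\top+e_Je_0^\top$$
is orthogonal and fixes $\mathbf 1$. Let $\chi_\ell$ be the indicator of $U_\ell$, and let $I_{\rm out}$ be the coordinate projection onto the labels outside all the $U_\ell$. Put
$$Q=\sum_{\ell=1}^J\frac{(\chi_{\ell-1}+\chi_\ell)(\chi_{\ell-1}+\chi_\ell)^\top}{|U_\ell|}+\frac{3\chi_0\chi_0^\top}{|U_0|}+\frac{3\chi_J\chi_J^\top}{|U_J|}+6I_{\rm out}.$$
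This matrix is positive semidefinite, has column sums $6$, and annihilates every $e_\ell$. So $O+Q$ acts as an isometry on the span of the $e_\ell$ and as $I+Q$ on its orthogonal complement. Its smallest singular value is at least $1$.

The first sum in $Q$ dominates all negative entries of $O$ except those of $e_Je_0^\top$. Those are dominated by $\chi_J\mathbf 1^\top$. As $|U_J|=2$, the matrix
$$C_2=\frac{O+Q+\chi_J\mathbf 1^\top}9$$
is column-stochastic, with $\sigma(C_2)\ge1/9$ and $C_2e_0=e_J/9$.

Now $C'=C_2C_1$ has $\sigma(C')\ge1/(9\cdot19\cdot261)$ and $|C'f|_1\le\sqrt{2s}/9$. This proves (8).

*Step 3: two-point bounds.* Let $p=\mathbf 1/K$, $q=p+tf/K$ and $\delta=C'(q-p)$, with $t>0$ as in (7). Then $0<|\delta|_1\le1/2$, and (8) gives $|\delta|_1^2\lesssim t^2a/K$. Put
$$\beta_j=|\delta_j|/|\delta|_1,\qquad C=\tfrac12(C'+\beta\mathbf 1^\top),\qquad\tilde C=C-\tfrac12\delta\mathbf 1^\top.$$
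Both matrices are column-stochastic and act on $\mathcal H$ as $C'/2$. They therefore lie in $\mathcal C_{\rm inv}(10^{-5})$. Every column of $C$ dominates $\beta/2$.

- The pairs $(p,C)$ and $(q,C)$ have the same source law. Their target laws have $\chi^2$ divergence at most $|\delta|_1^2/2$ per observation.
- The pairs $(p,C)$ and $(q,\tilde C)$ have the same target law, since $\tilde Cq=Cp$. Their source laws have $\chi^2$ divergence at most $|\delta|_1^2/2$ per observation.

Take $t^2a=c\min(D,K/N_1)$ with $c$ small. Use the first comparison if $n\le m$ and the second otherwise. The two data laws are within total variation $1/2$, while the weights are at squared distance $t^2\|f\|^2\ge t^2a$. Le Cam's two-point bound proves part 3.

For known $C$, the first comparison gives the lower bound $\min(D,K/n)$. For the upper bound, let $\hat r$ be the empirical distribution of the target predictions. The estimator $\mathbf 1+(C|_{\mathcal H})^{-1}(K\hat r-C\mathbf 1)$ has risk at most $K/(\sigma^2n)$, and the constant $\mathbf 1$ has risk at most $D$. $\square$

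### Proof of Theorem 2

*The risk curve.* Let $1\le N\le K$ and $d=\lceil N^{1/3}\rceil<K/4$. On the cycle, $\lambda_{d+2}\gtrsim d^2/K^2$, so (2) gives $\Psi(N)\lesssim N^{-2/3}$.

The vectors $\varphi_k(i)=\sqrt2\sin\big(4\pi k(i-\frac12)/K\big)$, $1\le k\le d$, are orthonormal and satisfy $\mathcal E(\varphi_k)\le(4\pi k/K)^2$. Hence
$$\Sigma=\frac1{128\pi^2NK}\sum_{k\le d}\varphi_k\varphi_k^\top$$
is admissible for $N$ and has trace $\gtrsim N^{-2/3}$. For $N<1$, use the matrix for $N=1$.

Thus $\Psi(N)\asymp\min(1,N^{-2/3})$ for $N\le K$. Theorem 1 gives the first claim and the upper bound in the second.

*Cancelling the diagonal.* Each $\varphi_k$ is odd under the reflections $\iota(i)=K+1-i$ and $\iota'(i)=K/2+1-i\pmod K$. By Lemma 3, it suffices to construct an $N_2$-hard family for those $w$ with $w-\mathbf 1$ odd under both. Such a $w$ satisfies $w+w\circ\iota=2\cdot\mathbf 1$ and has mean one on the left half $\{1,\dots,K/2\}$.

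Apply Lemma 5 to the left half, with $\eta=1$, and call the resulting random matrix $C'$. The effective sample size for $K/2$ labels lies between $N_2$ and $2N_2$. Let $P_\iota$ be the permutation matrix of $\iota$, and let $J$ be the averaging matrix on the right half. Put
$$C=a(I+P_\iota)+\varepsilon\,(C'\oplus J),\qquad a=\frac{1-\varepsilon}2.$$
Its diagonal entries are at least $a$ and its row sums are at most $1+\varepsilon$. Every $F_1$ score is therefore at least $(1-\varepsilon)/(2+\varepsilon)\ge\frac12-\varepsilon$.

To check stability, write an input as $(y,z)$, listing the right half in reflected order. Its image is
$$o_1=a(y+z)+\varepsilon C'y,\qquad o_2=a(y+z)+\varepsilon\bar z\mathbf 1.$$
We recover the input in four steps:

1. The identities $\bar o_1+\bar o_2=\bar y+\bar z$ and $\bar o_1-\bar o_2=\varepsilon(\bar y-\bar z)$ give both means.
2. The vector $o_2$ then gives $y+z$.
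3. The vector $o_1$ then gives $C'y$.
4. Since $\sigma(C')\ge1/2$ and $|C'\mathbf 1|_\infty\le3/2$, this gives $y$, and hence $z$.

Each step has norm bounded in terms of $\varepsilon$. So $\sigma(C)$ is bounded below by a constant depending only on $\varepsilon$.

In both samples, an observation is generated by $(I+P_\iota)/2$ with probability $1-\varepsilon$, by $J$ with probability $\varepsilon/2$, and by $C'$ with probability $\varepsilon/2$. The first two components do not depend on $w$ or $C'$. For the target sample, this uses $w+w\circ\iota=2\cdot\mathbf 1$.

The data can thus be simulated from $m$ source and $n$ target observations of the half-size problem. By oddness, the normalised distances $\|w-w'\|$ on the half and on the whole agree. The family is therefore $N_2$-hard, and Lemma 3 completes the proof. $\square$

### Proof of Corollary 1

A name-blind estimator has the same risk at $(w,\Pi C)$ as at $(w,C)$. Its worst-case risk over $\mathcal C_{\rm acc}(\gamma)$ is thus at least the minimax risk over all row permutations of matrices in $\mathcal C_{\rm acc}(\gamma)$. For small $\eta$, that class contains the $N_2$-hard family of Lemma 5. Apply Lemmas 2 and 3. $\square$

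### Proof of Proposition 2

We may assume $(m+n)^2\le K$. The source labels are distinct except with probability at most $m^2/K$. Fix distinct source labels.

Up to a factor independent of the candidate $v\in\mathcal V$, the marginal likelihood is $\Lambda(v)=\mathbb E_{Y'}\ell(Y')$. Here $Y'_1,\dots,Y'_n$ are i.i.d. from $v/K$, and
$$\ell(Y')=\mathbb E_{C\sim\text{prior}}\Big[\prod_aKC_{Z_a,Y_a}\prod_bKC_{Z'_b,Y'_b}\Big].$$
Given $\tau_C$, the columns are independent. By vertex-transitivity, each entry has conditional mean $1/K$. Any factor whose column occurs only once therefore integrates to one.

Let $\xi$ count the $b$ for which $Y'_b$ repeats a source label or an earlier $Y'$. If $\xi=0$, then $\ell=1$. In general, at most $2\xi$ target factors remain after integrating out those with unshared columns.

Under the true law, the $Z'_b$ are independent with probabilities at most $B/K$. For fixed $C$, each remaining target factor thus has mean at most $B$. After this bound, the source factors integrate to one. Hence $\mathbb E_{Z'}\ell\le B^{2\xi}$.

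The count $\xi$ is stochastically dominated by $\mathrm{Bin}(n,\min\{1,B(m+n)/K\})$. Therefore
$$\mathbb E|\Lambda(v)-1|\le\mathbb E\big[(1+B^{2\xi})1\{\xi\ge1\}\big]\le2\,\mathbb E\big[B^{2\xi}-1\big]\lesssim\frac{(m+n)^2}K.$$
The total variation between the conditioned posterior and the conditioned prior is at most the integral of $|\Lambda-1|$ under the latter. Fubini's theorem finishes the proof. $\square$

### Proof of Proposition 3

We select by pairwise tests, following [19]. Let $k\asymp\log(2+MN)$ be odd, with $e^{-k/8}\le1/(M^2N)$. If $N\lesssim k^2$, the claim follows from the boundedness of the loss.

Otherwise, compute the $M$ estimators (3) on half of the data, and split the rest into $k$ blocks. For candidates $v,v'$, let $\mathsf T(v,v')$ be the median over the blocks of
$$\big\langle v-v',\,G\big(\tfrac{v+v'}2\big)\big\rangle.$$
This statistic is antisymmetric in $(v,v')$. Each block has effective sample size $\gtrsim N/k^2$. By (5), Chebyshev's inequality and Hoeffding's inequality, with probability at least $1-1/N$ all pairs satisfy
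$$\big|\mathsf T(v,v')-\big\langle v-v',A\big(\tfrac{v+v'}2-w\big)\big\rangle\big|\le c\,kN^{-1/2}\|v-v'\|.$$

Let $v_*$ be the candidate closest to $w$, and put $\Delta=v_*-v'\in\mathcal H$. On this event,
$$\mathsf T(v_*,v')\le\big(B\|v_*-w\|+ckN^{-1/2}\big)\|\Delta\|-\tfrac\kappa2\|\Delta\|^2.$$
The right side is negative whenever $\|\Delta\|>r:=2\big(B\|v_*-w\|+ckN^{-1/2}\big)/\kappa$.

Return the candidate $v$ that minimises $\max\{\|v-v'\|:\mathsf T(v,v')\ge0\}$. This criterion is at most $r$ at $v_*$. By antisymmetry, it exceeds $r$ at every candidate farther than $r$ from $v_*$. Hence $\|\hat w-v_*\|\le r$.

The exceptional event contributes at most $B^2/N$ to the risk, and Proposition 1 bounds $\mathbb E\|v_*-w\|^2$. $\square$
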